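# Limits of network inference via pairwise edge measures in linear stochastic processes with isotropic Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pairwise edge measure (PEM) scores a possible edge from the time series of its two endpoints. We determine how accurate PEMs can be in the first-order stochastic difference model of Schwarze, Ichinaga, and Brunton. We assume isotropic Gaussian noise of known strength, a known coupling strength $\epsilon$, and a known sampling period $\Delta$ in units of the characteristic time.

For weighted directed networks of spectral norm at most 1, linear combinations of lagged covariances asymptotically attain the smallest worst-case error of any PEM. This error has order $\epsilon^2\Delta$ and equals $\epsilon^2/(2-\epsilon^2)$ when $\Delta=1$.

For unweighted directed networks whose adjacency matrices are normalized by a bound $\lambda$ on their spectral norm, we locate the threshold for an ideal PEM up to a universal factor. If $\lambda\epsilon^2\Delta<1/32$, one PEM recovers every $n$-node network from $O(\log n)$ observations with high probability. If $\lambda\epsilon^2\Delta$ exceeds a universal constant, no PEM is reliable on all such networks at any record length.

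Finally, we allow estimators that use $N$ observations of all nodes. Over the weighted class, the minimax error for an edge weight converges to a positive constant on each range $n^{1-1/k}\ll N\ll n^{1-1/(k+1)}$. This constant is the error of the best approximation of the adjacency matrix by a polynomial of degree $k$ in the lagged covariance matrices, and it decreases strictly with $k$. In particular, linear PEMs are asymptotically minimax among all methods when $1\ll N\ll\sqrt n$.

## I. Introduction

Many networks in neuroscience, genetics, and finance are inferred by scoring one pair of time series at a time. Lagged correlation, bivariate Granger causality, bivariate transfer entropy, and convergent cross mapping all work this way. They remain computable when a network has far more nodes than observations, but they can mistake indirect connections for edges.

Schwarze, Ichinaga, and Brunton [1] analyzed this difficulty by expanding lagged covariances in process motifs. They obtained two inexpensive PEMs by combining lags so that a misleading motif cancels, and these PEMs competed well with much costlier ones. Their study leaves three questions open:

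1. Can a nonlinear PEM do better than a linear combination of lagged covariances?
2. Is there an ideal PEM, which separates edges from non-edges in every network?
3. Is the loss of accuracy in large networks a defect of PEMs, or does it affect every method?

Earlier work answers parts of the second question. For symmetric coupling, the difference of the lag-1 and lag-3 covariance matrices equals the transition matrix [2,3]. Consistency results are also available for partially observed random networks [4]. Thresholded correlations reconstruct networks in a weak-coupling limit [5], and correlations of rapidly varying signals have been used to infer a link from two nodes [6]. Recent work derives windows of reconstructability for pairwise mutual information in spin and epidemic models [7]. With hidden nodes, Gaussian autoregressions can be observationally equivalent [8], whereas non-Gaussian noise can restore identifiability [9]. These results do not determine the best accuracy of a PEM on directed networks.

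Methods that use all nodes usually either invert a sample covariance matrix, which needs at least as many observations as nodes, or assume sparsity [10,11]. The closest work without these restrictions is that of Kong and Valiant [12] on explained variance in regression with independent samples. They combine polynomial approximation with unbiased estimates of matrix products, obtain sample sizes of the form $n^{1-1/k}$ in dimension $n$, and give lower bounds that match up to constant factors. Our estimator in Section VI adapts their idea. Our lower bound concerns one dependent trajectory, whose lagged covariance matrices do not commute, and it identifies the limiting error exactly.

We answer the three questions in the worst-case sense, for the first-order model of [1] with known parameters and a bound on the spectral norm. Section II defines the problem, and Section III develops the tools. Section IV shows that linear PEMs are optimal among PEMs for weighted networks. Section V gives the threshold for an ideal PEM on unweighted networks. Section VI determines the limiting error of the best unrestricted method on weighted networks. Section VII discusses limitations, and the appendices contain the longer proofs.

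## II. The inference problem

### A. The stochastic difference model

Fix $0<\epsilon<1$ and $0<\Delta\le1$. After rescaling the noise, the order-1 model of [1] is

$$
x_t=Kx_{t-1}+w_t,\qquad K=aI+bA,\qquad a=1-\Delta,\quad b=\epsilon\Delta, \tag{1}
$$

where the $w_t$ are independent standard Gaussian vectors in $\mathbb R^n$. The entry $A_{ij}$ is the weight of the edge from $j$ to $i$.

A *weighted network* is any real square matrix with spectral norm $\|A\|\le1$. Negative weights and self-loops are allowed. Reference [1] normalizes by the spectral radius instead; the two normalizations agree for normal matrices. A *record* consists of $N$ consecutive observations of the stationary process.

Put $\gamma=a+b<1$. The lagged covariance matrices are

$$
S^{(\ell)}=\mathbb E\,x_{t+\ell}x_t^T=\sum_{\substack{q,p\ge0\\ q-p=\ell}}K^q(K^T)^p,\qquad \ell\in\mathbb Z. \tag{2}
$$

We write $S=S^{(0)}$. Equation (2) gives $\|S^{(\ell)}\|\le\gamma^{|\ell|}/(1-\gamma^2)$.

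The spectral density is $\Phi(z)=(z-K)^{-1}(\bar z-K^T)^{-1}$ for $|z|=1$. Its eigenvalues lie in $[1/4,(1-\gamma)^{-2}]$, and so do those of the covariance matrix of any set of observations. For a vector $\xi$ of observations and any real matrix $H$, Gaussianity therefore gives

$$
\operatorname{Var}(\xi^TH\xi)\le C\|H\|_F^2. \tag{3}
$$

Unless we say otherwise, constants $C$ depend only on $\epsilon$, $\Delta$, and the degree $k$ introduced below.

### B. Worst-case errors

In this paper, a PEM is any measurable function $f$ of the records $x^{(i)}$ and $x^{(j)}$ of two nodes. We compare the errors

$$
\mathcal E_{\rm pair}(N)=\inf_f\ \sup_{n\ge2,\ \|A\|\le1}\mathbb E\,|f(x^{(1)},x^{(2)})-A_{12}|
$$

and

$$
\mathcal E(n,N)=\inf_{\hat A_{12}}\ \sup_{A\in\mathbb R^{n\times n},\ \|A\|\le1}\mathbb E\,|\hat A_{12}-A_{12}|.
$$

In the second definition, $\hat A_{12}$ may use the records of all $n$ nodes and any amount of computation.

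## III. Process motifs and polynomials in lagged covariances

### A. A constraint on process-motif contributions

Write $X=bA$ and $Y=bA^T$. Expanding Eq. (2) gives $S^{(\ell)}=\sum_{q,p}c_{q,p}X^qY^p$. The term with index $(q,p)$ describes a process motif in which a source sends a walk of length $q$ to node $i$ and a walk of length $p$ to node $j$. Reference [1] lists the two lengths in the opposite order.

As a power series, $S^{(\ell)}-KS^{(\ell)}K^T$ is a power of $K$ or of $K^T$. It thus has no term containing both $X$ and $Y$, which means that

$$
c_{q,p}+a\,c_{q+1,p}+a\,c_{q,p+1}=(1-a^2)\,c_{q+1,p+1}\qquad(q,p\ge0). \tag{4}
$$

Every linear combination of lagged covariances inherits Eq. (4). If the edge motif $(1,0)$ contributes to it, then so does one of the motifs $(2,0)$, $(1,1)$, and $(2,1)$.

### B. Approximation errors

A *word of length* $s$ is a product $S^{(\ell_1)}\cdots S^{(\ell_s)}$, viewed as a function of $A$. The empty word is $I$. Let $\mathcal P_k$ consist of the finite real linear combinations of words of length at most $k$, and define

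$$
\mathcal R_k=\inf_{P\in\mathcal P_k}\ \sup_{n,\ \|A\|\le1}\|A-P(A)\|. \tag{5}
$$

The coefficients of $P$ may depend on $\epsilon$ and $\Delta$, but not on $A$ or $n$. Inserting sample covariances into an element of $\mathcal P_1$ gives a *linear PEM*.

### C. Networks that hide an edge

The next lemma is an instance of the duality used in optimal recovery [13]. It applies because direct sums of networks make the relevant set convex.

**Lemma 1.** Let $\mathcal F$ be a finite set of words of length at most $k$, and let $0<\rho_0<\mathcal R_k$. There is a weighted network with $A_{12}>\rho_0$ and $\omega(A)_{12}=0$ for all $\omega\in\mathcal F$.

*Proof.* Include $I$ in $\mathcal F$. Let $\mathcal K$ be the set of vectors

$$
\big(u^TAv,\ (u^T\omega(A)v)_{\omega\in\mathcal F}\big),
$$

taken over weighted networks of all sizes and vectors with $|u|,|v|\le1$. This set is bounded and symmetric about 0. It is also convex: use $A_1\oplus A_2$ with the vectors $\sqrt s\,u_1\oplus\sqrt{1-s}\,u_2$ and $\sqrt s\,v_1\oplus\sqrt{1-s}\,v_2$.

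The function $\phi(y)=\sup\{t:(t,y)\in\mathcal K\}$ is concave, and 0 lies in the relative interior of its domain. It therefore has a supergradient $c$ at 0, so $t-c\cdot y\le\phi(0)$ on $\mathcal K$. For $P=\sum_\omega c_\omega\omega$, this says that $\|A-P(A)\|\le\phi(0)$ for all $A$. Hence $\phi(0)\ge\mathcal R_k$.

Choose $A,u,v$ with $u^TAv>\rho_0$ and all other coordinates zero. Since $I\in\mathcal F$, the vectors are orthogonal. Normalize them and take them as the first two vectors of an orthonormal basis. ∎

## IV. Optimal pairwise edge measures for weighted networks

Define

$$
\theta=\frac{b^2}{b^2+2(1-\gamma^2)}<1.
$$

**Theorem 1.** In model (1), $\mathcal E_{\rm pair}(N)\ge\mathcal R_1$ for every $N$. As $N\to\infty$, $\mathcal E_{\rm pair}(N)\to\mathcal R_1$, and linear PEMs attain this limit. Moreover,

$$
\frac{\epsilon^2\Delta}{7}\le\mathcal R_1\le\min\{\theta,\ 16\epsilon^2\Delta\}. \tag{6}
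$$

If $\Delta=1$, then $\mathcal R_1=\theta=\epsilon^2/(2-\epsilon^2)$.

The three subsections below prove the theorem.

### A. Optimality of linear measures

Apply Lemma 1 to the words $S^{(\ell)}$ with $|\ell|<N$. The records of nodes 1 and 2 are then independent. Reversing the sign of node 1 reverses $A_{12}$ and leaves the joint law of the two records unchanged. Every PEM thus has error at least $\rho_0$ on one of these two networks. Letting $\rho_0\uparrow\mathcal R_1$ proves the lower bound.

Conversely, Eq. (3) shows that each entry of a sample covariance at a fixed lag has variance $O(1/N)$, uniformly in $n$ and $A$. The sample version of a nearly optimal $P\in\mathcal P_1$ therefore has limiting error arbitrarily close to $\mathcal R_1$.

### B. Explicit measures

Let $y_t=x_t-ax_{t-1}=bAx_{t-1}+w_t$ and $\Gamma_\ell=\mathbb E\,y_{t+\ell}y_t^T$. This applies the reverse-causation correction of [1] to both time series, and it resembles the use of derivative correlations in [6]. Each $\Gamma_\ell$ belongs to $\mathcal P_1$. We have

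$$
\Gamma_0=I+b^2ASA^T,\qquad \Gamma_1=bA\,\mathbb E\,x_ty_t^T=bA\Gamma_0+a(\Gamma_0-I).
$$

Consequently,

$$
F:=b^{-1}(\Gamma_1-a\Gamma_0+aI)=A\Gamma_0. \tag{7}
$$

The eigenvalues of $\Gamma_0$ lie in $[1,\,1+b^2/(1-\gamma^2)]$, so

$$
\|I-(1-\theta)\Gamma_0\|\le\theta. \tag{8}
$$

The measure $(1-\theta)F$, which uses only lags $-1,0,1,2$, thus has error at most $\theta$. For $\epsilon\le1/2$, the bound $1-\gamma^2\ge(1-\epsilon)\Delta$ gives $\theta\le\epsilon^2\Delta$.

Now suppose that $\epsilon>1/2$ and $\Delta\le1/4$, so that $a-b\ge1/2$. The equation $S-KSK^T=I$ gives

$$
K^{-1}=K^{-1}S-S^{(-1)}.
$$

The Neumann series about $aI$ approximates $K^{-1}$ uniformly by polynomials in $K$, and $K^\ell S=S^{(\ell)}$ for $\ell\ge0$. Hence $K^{-1}$ is a uniform limit of elements of $\mathcal P_1$. Since

$$
A-\frac ab\,(I-aK^{-1})=bA^2K^{-1},
$$

we obtain $\mathcal R_1\le b/(a-b)\le4\epsilon^2\Delta$.

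In the remaining case, $\epsilon>1/2$ and $\Delta>1/4$, the choice $P=0$ gives $\mathcal R_1\le1\le16\epsilon^2\Delta$.

### C. Lower bounds from directed paths

Take the path $0\to1\to2$ with unit weights, and let $P=c_\varnothing I+\sum c_{q,p}X^qY^p$ belong to $\mathcal P_1$. On this path,

$$
P_{10}=bc_{1,0},\quad P_{20}=b^2c_{2,0},\quad P_{11}-P_{00}=b^2c_{1,1},\quad P_{21}-P_{10}=b^3c_{2,1}.
$$

Equation (4) at $(q,p)=(1,0)$ becomes

$$
b^2P_{10}+ab(P_{20}+P_{11}-P_{00})-(1-a^2)(P_{21}-P_{10})=0.
$$

With $A$ in place of $P$, the left side equals $b^2$. Therefore

$$
\|A-P\|\ge\frac{b^2}{b^2+3ab+2(1-a^2)}\ge\frac{\epsilon^2\Delta}{7}.
$$

For $\Delta=1$, take arbitrarily long paths. Only $S^{(1)}$ contributes to the first subdiagonal, so $P_{m+1,m}=\kappa(1+\epsilon^2+\dots+\epsilon^{2m})$ for a constant $\kappa$. The worst-case error is at least

$$
\max\left\{|1-\kappa|,\ \left|1-\frac{\kappa}{1-\epsilon^2}\right|\right\}\ge\frac{\epsilon^2}{2-\epsilon^2}=\theta.
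$$

This completes the proof of Theorem 1. ∎

## V. Ideal pairwise edge measures for unweighted networks

When all edges have the same weight, a biased PEM can still be exact after thresholding. For $\lambda\ge1$, let $\mathcal G_\lambda$ be the class of directed networks of any size, without self-loops, whose 0–1 adjacency matrix $B$ satisfies $\|B\|\le\lambda$. This class contains all such networks with in-degrees and out-degrees at most $\lambda$. We run model (1) with $A=B/\lambda$.

**Theorem 2.** There is a universal constant $C_*$ for which the following statements hold.

(a) If $\lambda\epsilon^2\Delta<1/32$, there is a $P\in\mathcal P_1$ such that, for every network in $\mathcal G_\lambda$,
$$
B_{ij}=1\quad\Longleftrightarrow\quad P_{ij}>1/(2\lambda).
$$
Its sample version recovers an $n$-node network with probability at least $1-1/n$ when $N\ge C(\lambda,\epsilon,\Delta)\log n$.

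(b) If $\lambda\epsilon^2\Delta\ge C_*$, then for every $N$ and $\delta>0$, some acyclic network in $\mathcal G_\lambda$ contains an edge and a non-edge whose pairs of records have laws within total variation distance $\delta$. For every thresholded PEM, the error probabilities on these two pairs sum to at least $1-\delta$.

*Proof of (a).* By Eq. (6), some $P\in\mathcal P_1$ has uniform error strictly below $1/(2\lambda)$. An entry of a sample lagged covariance is a Gaussian quadratic form whose matrix has spectral norm $O(1/N)$ and squared Frobenius norm $O(1/N)$. By the Hanson–Wright inequality [14], it deviates from its mean by more than $s\le1$ with probability at most $2e^{-cNs^2}$. A union bound over node pairs and the finitely many lags in $P$ proves the claim. ∎

We prove (b) in Appendix A. The proof uses the numbers

$$
m_1=a\lambda/b,\qquad m_2=(1-a^2)\lambda^2/b^2. \tag{9}
$$

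By Eq. (4), one edge, $m_1$ two-step paths, and $m_1$ common parents together contribute exactly as much to every lagged covariance as $m_2$ occurrences of the motif $(2,1)$. If $m_1$ and $m_2$ are not integers, longer motifs correct the rounding errors.

If they are integers, the construction gives an edge and a non-edge whose entire bivariate processes have *identical* laws. This occurs for the default parameters $\epsilon=0.9$ and $\Delta=0.5$ of [1] whenever $\lambda$ is a sufficiently large multiple of 9.

For integer $\lambda$, one can also add a disjoint complete directed network on $\lambda+1$ nodes. The spectral radius then equals $\lambda$, so (b) holds under the normalization of [1] as well.

## VI. Inference from all nodes of a large network

We now remove the restriction to two time series.

**Theorem 3.** Fix $\epsilon$, $\Delta$, and an integer $k\ge1$ in model (1), and let $n\to\infty$.

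(a) If $N/n^{1-1/k}\to\infty$, then $\limsup\mathcal E(n,N)\le\mathcal R_k$.

(b) If $N/n^{1-1/(k+1)}\to0$, then $\liminf\mathcal E(n,N)\ge\mathcal R_k$.

(c) The approximation errors satisfy $0<\mathcal R_{k+1}\le\theta\,\mathcal R_k$.

### A. Consequences

The minimax error over weighted networks descends an infinite staircase:

| Record length | Limiting error | Degree of an optimal measure |
|---|---|---|
| $1\ll N\ll n^{1/2}$ | $\mathcal R_1$ | 1 (a linear PEM) |
| $n^{1/2}\ll N\ll n^{2/3}$ | $\mathcal R_2$ | 2 |
| $n^{1-1/k}\ll N\ll n^{1-1/(k+1)}$ | $\mathcal R_k$ | $k$ |

By (c), the error drops at each of the exponents $1/2,2/3,3/4,\dots$. On the first step, the records of the other $n-2$ nodes do not lower the limiting worst-case error. Beyond $N\asymp\sqrt n$, a quadratic measure beats the pairwise limit $\mathcal R_1$.

Since every $\mathcal R_k$ is positive and $\mathcal R_k\le\theta^k$, we also obtain

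$$
\mathcal E(n,N)\to0\quad\Longleftrightarrow\quad\liminf\frac{\log N}{\log n}\ge1.
$$

### B. An estimator for each step

To prove (a), fix a nearly optimal $P\in\mathcal P_k$. Cut the record into $k$ blocks of length at least $N/(2k)$, separated by gaps of $g=\lceil\log^2n\rceil$ observations. No gap is needed when $k=1$. In each word of $P$, replace the $r$th factor $S_r$ by the corresponding unbiased sample covariance $\hat S_r$ of block $r$. For fixed $P$, computing all entries takes $O(n^2N)$ operations, the same order as for a correlation matrix.

Suppose first that the blocks are independent. Equation (3) gives

$$
\mathbb E|u^T(\hat S_r-S_r)v|^2\le C|u|^2|v|^2/N.
$$

Summing over $u$ in an orthonormal basis yields $\mathbb E|\hat S_rv|^2\le C(1+n/N)|v|^2$. We apply these bounds successively to each term of

$$
\hat S_1\cdots\hat S_s-S_1\cdots S_s=\sum_{r=1}^sS_1\cdots S_{r-1}(\hat S_r-S_r)\hat S_{r+1}\cdots\hat S_s.
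$$

Every entry has second moment at most $CN^{-1}(1+n/N)^{k-1}$, which tends to zero.

To remove the independence assumption, restart Eq. (1) $g$ steps before each block. Use an independent stationary initial state and the original noise. The resulting blocks are independent and stationary. Each state has $L^{2k}$ norm at most $C\sqrt n$ and changes by at most $C\sqrt n\,\gamma^g$ in that norm. By Hölder's inequality, each estimated word changes by at most $Cn^k\gamma^g\to0$ in $L^1$. This proves (a).

### C. Strict decrease of the error

Given $P\in\mathcal P_k$, define $P'=P+(1-\theta)(F-P\Gamma_0)\in\mathcal P_{k+1}$. Equation (7) gives

$$
A-P'=(A-P)\big(I-(1-\theta)\Gamma_0\big).
$$

Thus $\mathcal R_{k+1}\le\theta\mathcal R_k$ by Eq. (8). Appendix B proves (b), and Appendix C proves that $\mathcal R_k>0$ for every $k$.

## VII. Discussion

Our results give a theoretical basis for the approach of [1]. For weighted networks, no nonlinear PEM improves on the limiting worst-case error of linear combinations of lagged covariances. For records much shorter than $\sqrt n$, no method of any kind does. For unweighted networks, the product $\lambda\epsilon^2\Delta$ decides whether an ideal PEM exists, up to a universal factor and independently of network size.

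The assumptions matter. We use first-order dynamics, known parameters, isotropic Gaussian noise, and a bound on the spectral norm. An exactly sampled Ornstein–Uhlenbeck process generally has correlated innovations, so we do not claim the factor $\Delta$ in Eq. (6) for that model.

The hard networks in Theorem 3 are dense and signed. That theorem therefore does not limit multivariate methods that exploit sparsity or known edge weights. All three theorems concern worst cases, and typical random networks may be easier.

We have not found the sharp constant in Theorem 2, the error when $N\asymp n^{1-1/k}$, or a closed form for $\mathcal R_k$ beyond the case $k=\Delta=1$.

## Appendix A: Unweighted networks that defeat every pairwise edge measure

We first build a network with weights $\pm1$ in which the endpoints of an edge $j\to i$ are almost independent. We then remove the signs.

### 1. Integer motif counts

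For $|z|=1$, put $U=b/[\lambda(z-a)]$. Then $|U|\le\epsilon/\lambda<1$. With $m_1,m_2$ from Eq. (9), the identity $|z|^2=1$ becomes

$$
1+m_1U+m_1\bar U-m_2U\bar U=0. \tag{A1}
$$

Set $r_{1,0}=1$, and set $r_{q,p}=0$ if $q\le0$ or $p<0$. In order of increasing $q+p$, choose every other $r_{q,p}\in[-1/2,1/2]$ so that

$$
\nu_{q,p}=r_{q,p}+m_1(r_{q-1,p}+r_{q,p-1})-m_2r_{q-1,p-1}
$$

is an integer. In particular, $\nu_{1,0}=1$. Multiplying Eq. (A1) by $\sum r_{q,p}U^q\bar U^p$ gives

$$
\sum_{q\ge1,\ p\ge0}\nu_{q,p}U^q\bar U^p=0, \tag{A2}
$$

with absolute and uniform convergence. If $m_1$ and $m_2$ are integers, only terms with $q+p\le3$ are nonzero.

Let $\mu=\lambda\epsilon^2\Delta\ge1$ and $h=\lceil2\lambda\mu^{-1/3}\rceil$. We have $\mu\le\lambda$, $m_1\le\lambda^2/\mu$, and $m_2\le2\lambda^3/\mu$. Hence

$$
|\nu_{2,0}|,|\nu_{1,1}|\le1+m_1\le h^2,\qquad |\nu_{q,p}|\le1+2m_1+m_2\le h^3,
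$$

and $h\le3\lambda\mu^{-1/3}$.

### 2. A signed network with these counts

For an acyclic network with signed adjacency matrix $\tilde B$, let $G_{iv}(U)=\sum_q(\tilde B^q)_{iv}U^q$. With $A=\tilde B/\lambda$, the cross-spectrum is

$$
\Phi_{ij}(z)=|z-a|^{-2}\sum_vG_{iv}(U)G_{jv}(\bar U). \tag{A3}
$$

Fix $L\ge4$. We realize the terms of Eq. (A2) with $q+p\le L$. Edges have sign $+1$ unless stated otherwise.

A *bundle of multiplicity* $\nu$ consists of two new layers $V,V'$ of $h^2$ nodes each and $|\nu|\le h^3$ edges from $V$ to $V'$. These edges have the sign of $\nu$ and form a subgraph of an $h$-regular bipartite graph. To connect a layer with a node, we connect every member of the layer with that node.

**Motifs with $q,p\le2$.**

- For $(1,0)$, add the edge $j\to i$.
- For $(2,0)$, add $|\nu_{2,0}|$ paths $j\to v\to i$ through new nodes. For $(1,1)$, add $|\nu_{1,1}|$ new common parents of $i$ and $j$. In both cases, the edges into $i$ carry the required sign.
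- For $(2,1)$, add a bundle of multiplicity $\nu_{2,1}$ with $V\to j$ and $V'\to i$.
- For $(1,2)$, add a bundle of multiplicity $\nu_{1,2}$ with $V\to i$ and $V'\to j$.
- For $(2,2)$, add a bundle of multiplicity $\nu_{2,2}$ with $V\to v\to j$ and $V'\to i$, where $v$ is new.

**The remaining motifs.** Add two complete binary trees of depth $L$, directed toward their roots $i$ and $j$. Set $v_0=j$. For $1\le p\le L$, add a source $v_p$ with one edge to a node at depth $p-1$ in the tree of $j$. From each $v_p$, including $v_0$, start a new directed path of length $L$.

For each motif with $q\ge p$ and $q\ge3$, add a bundle of multiplicity $\nu_{q,p}$. Its layer $V$ receives edges from the node at distance $\lceil(q-3)/2\rceil$ along the path of $v_p$. Its layer $V'$ sends edges to a node at depth $\lfloor(q-3)/2\rfloor$ in the tree of $i$. This creates a signed count of $\nu_{q,p}$ paths of length $q$ from $v_p$ to $i$.

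Treat the motifs with $p>q\ge1$ and $p\ge3$ in the same way, using new sources and exchanging the two trees. At most $4s+9$ of these bundles end at depth $s$ of either tree. Spread them evenly over its $2^s$ nodes, so that each node receives at most nine.

**Paths through $j$.** Finally, add a twin of $j$. It has the same incoming edges as $j$, and the same outgoing edges with reversed signs. Paths to $i$ that have $j$ as an interior node now cancel against paths through the twin.

The network is acyclic. After this cancellation, the only nodes that contribute to both factors in Eq. (A3) are $j$ and the sources of the motifs above. Hence

$$
\Phi_{ij}(z)=|z-a|^{-2}\sum_{q+p\le L}\nu_{q,p}U^q\bar U^p. \tag{A4}
$$

### 3. Bounding the norm

Let $|\tilde B|$ be the matrix of absolute values of $\tilde B$. Before adding the twin, split the edges into three classes.

- Edges inside bundles form a graph of degree at most $h$.
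- Edges that attach layers, or the new nodes for $(2,0)$ and $(1,1)$, form a bipartite graph. Its degrees are at most 2 on one side and $O(h^2)$ on the other, so its norm is $O(h)$.
- The remaining edges form a graph of bounded degree.

Adding the twin at most doubles the norm. Thus $\||\tilde B|\|\le C_0h$ for a universal constant $C_0\ge1$. This is at most $\lambda$ whenever $\mu\ge C_*:=(3C_0)^3$.

### 4. Removing the signs

We use the standard two-fold lift of a signed graph [15]. Replace each node $v$ by $v_+$ and $v_-$. A positive edge $v\to v'$ becomes the two edges $v_\pm\to v'_\pm$, and a negative edge becomes $v_\pm\to v'_\mp$.

The lift is unweighted and acyclic. In the basis of normalized sums and differences, its adjacency matrix is $|\tilde B|\oplus\tilde B$, so it belongs to $\mathcal G_\lambda$. It contains the edge $j_+\to i_+$ but not $j_+\to i_-$.

By symmetry, the pairs $(i_+,j_+)$ and $(i_-,j_+)$ have the same auto-spectra. Their cross-spectra differ by the expression in Eq. (A4), which tends uniformly to zero as $L\to\infty$ by Eq. (A2).

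For fixed $N$, the two pairs of records are thus centered Gaussian vectors whose covariance matrices have a vanishing difference and eigenvalues at least $1/4$. Their total variation distance tends to zero. If $m_1$ and $m_2$ are integers, Eq. (A4) vanishes exactly. This proves Theorem 2(b). ∎

## Appendix B: A lower bound for every inference method

Assume that $N=o(n^{k/(k+1)})$, and fix $0<\rho_0<\mathcal R_k$.

### 1. A small network that hides an edge

Let $L=\lceil\log^2n\rceil$. Apply Lemma 1 to all words of length at most $k$ whose lags have absolute value at most $L$. Every other word of length at most $k$ has norm at most $C\gamma^L$.

Compress the resulting network orthogonally to the span of $e_1$ and the vectors

$$
K^{q_1}(K^T)^{p_1}\cdots K^{q_k}(K^T)^{p_k}e_2,\qquad0\le q_s,p_s\le L.
$$

Compression preserves $A_{12}$ and the norm bound. It also preserves each displayed vector, because applying the factors one at a time never leaves the span. Truncating Eq. (2) at $q,p\le L$ changes a word by at most $C\gamma^L$ in either network.

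We therefore obtain a weighted network $A_0$ on $d\le(L+1)^{2k}+1$ nodes such that

$$
\rho:=(A_0)_{12}>\rho_0,\qquad|\omega(A_0)_{12}|\le C\gamma^L \tag{B1}
$$

for every word $\omega$ of length at most $k$.

### 2. Random networks with a prescribed edge

Form an $n$-node network $\mathbf A$ from two marked copies of $A_0$, another $dN$ copies of $A_0$, and isolated nodes. For large $n$, at least $n/2$ nodes are isolated. Select $k+2$ disjoint groups of $M=\lfloor n/(2k+4)\rfloor$ isolated nodes.

Let $e_s^{(1)}$ and $e_s^{(2)}$ denote node $s$ in the two marked copies. For $c\in[-1,1]$, define the orthonormal vectors

$$
o_1=c\,e_1^{(1)}+\sqrt{1-c^2}\,e_1^{(2)},\qquad o_2=e_2^{(1)}.
$$

Let $O$ be a uniformly random orthogonal matrix with first two rows $o_1^T$ and $o_2^T$. The network $A=O\mathbf AO^T$ has $\|A\|\le1$ and $A_{12}=c\rho$.

If $\mathbf X\in\mathbb R^{n\times N}$ is a record of $\mathbf A$, then $O\mathbf X$ is a record of $A$, because the noise is isotropic. Put $Y_s=\mathbf X^To_s$ and $G=\mathbf X^T\mathbf X$. Given $(Y_1,Y_2,G)$, the last $n-2$ rows of $O\mathbf X$ are uniformly distributed among matrices with Gram matrix $G-Y_1Y_1^T-Y_2Y_2^T$. This conditional law does not depend on $c$.

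Let $\pi_c$ be the law of $(Y_1,Y_2,G)$. Averaging the error of any estimator over the two priors with $c=\pm1$ gives

$$
\mathcal E(n,N)\ge\rho\,\big(1-\operatorname{TV}(\pi_1,\pi_{-1})\big). \tag{B2}
$$

It remains to show that this distance tends to zero.

### 3. The characteristic function

Let $\Sigma$ be the $dN\times dN$ covariance matrix of a record of $A_0$. An $N\times N$ matrix acts on such a record through the time index of each node. A matrix for one copy acts block-diagonally on the two marked copies. Subscripts $11$, $12$, and $22$ denote the $N\times N$ blocks for nodes 1 and 2.

For a real symmetric $N\times N$ matrix $J$ and vectors $\eta_1,\eta_2\in\mathbb R^N$, put

$$
\Theta=\operatorname{tr}(JG)+\eta_1^TY_1+\eta_2^TY_2,\qquad Q=\Sigma^{-1}-2\mathrm iJ,\qquad V=Q^{-1}.
$$

Gaussian integration gives

$$
\Psi_c:=\mathbb Ee^{\mathrm i\Theta}=\mathbb Ee^{\mathrm i\operatorname{tr}(JG)}\,\exp\!\left(-\tfrac12\eta_1^TV_{11}\eta_1-\tfrac12\eta_2^TV_{22}\eta_2-c\,\eta_1^TV_{12}\eta_2\right).
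$$

This function never vanishes, and

$$
\partial_c\Psi_c=-\eta_1^TV_{12}\eta_2\,\Psi_c. \tag{B3}
$$

We will construct a real random variable $Z_c$ that does not depend on $J,\eta_1,\eta_2$ and satisfies $\partial_c\Psi_c=\mathbb E[Z_ce^{\mathrm i\Theta}]$. Uniqueness of Fourier transforms then gives

$$
\pi_1-\pi_{-1}=\int_{-1}^1\mathbb E\big[Z_c\,\mathbf 1\{(Y_1,Y_2,G)\in\cdot\,\}\big]\,dc,
$$

and therefore

$$
\operatorname{TV}(\pi_1,\pi_{-1})\le\sup_c\mathbb E|Z_c|. \tag{B4}
$$

### 4. Construction of $Z_c$

Write $\langle Z\rangle=\mathbb E[Ze^{\mathrm i\Theta}]/\Psi_c$. This weighted expectation factorizes over the groups of isolated nodes, the unmarked copies, and the marked copies. We use each of these parts in turn.

**Isolated nodes.** The Gram matrix $W_s$ of group $s$ is Wishart with $M$ degrees of freedom. Its inverse scale matrix $\Omega$ has norm at most 4. Put $\nu=M-N$ and

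$$
\Xi_s=\Omega-(\nu-1)W_s^{-1}.
$$

For $\nu>3$, the inverse-Wishart moment formulas [16] state that $\mathbb E\,\Xi_s=0$ and, for any real $N\times N$ matrix $H$,

$$
\mathbb E(\operatorname{tr}H\Xi_s)^2=\frac{2(\operatorname{tr}H\Omega)^2+(\nu-1)\big[\operatorname{tr}(H\Omega H\Omega)+\operatorname{tr}(H\Omega H^T\Omega)\big]}{\nu(\nu-3)}.
$$

It follows that

$$
\mathbb E(\operatorname{tr}H\Xi_s)^2\le\frac Cn\|H\|_F^2,\qquad\mathbb E|\Xi_sv|^2\le\frac{CN}{n}|v|^2. \tag{B5}
$$

The second bound also holds when $v$ has a node index.

Reweighting by $e^{\operatorname{tr}(TW_s)}$, for real symmetric $T\prec\Omega/2$, changes the inverse scale matrix to $\Omega-2T$. The reweighted mean of $\Xi_s$ is thus $2T$. Analytic continuation to $T=\mathrm iJ$ gives $\langle\Xi_s\rangle=2\mathrm iJ$.

**Unmarked copies.** Let $\hat\Sigma$ be the average of the outer products of the $dN$ unmarked records, each viewed as a vector in $\mathbb R^{dN}$. Then $\langle\hat\Sigma\rangle=V$ and

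$$
\mathbb E\hat\Sigma^2=\Big(1+\frac1{dN}\Big)\Sigma^2+\frac{\operatorname{tr}\Sigma}{dN}\,\Sigma\preceq CI. \tag{B6}
$$

Define

$$
D=\left[\sum_{s=0}^{k-1}(\Sigma\Xi_1)\cdots(\Sigma\Xi_s)\,\Sigma+(\Sigma\Xi_1)\cdots(\Sigma\Xi_k)\,\hat\Sigma\right]_{12}. \tag{B7}
$$

Iterating the identity $V=\Sigma+\Sigma(2\mathrm iJ)V$ shows that $\langle D\rangle=V_{12}$.

**Marked copies.** Let $\xi\in\mathbb R^{2dN}$ contain the two marked records. Write $Y_s=\Pi_s\xi$, where $\Pi_r\Pi_s^T=\delta_{rs}I$, and put $\zeta=\Pi_1^T\eta_1+\Pi_2^T\eta_2$. Gaussian integration gives

$$
\langle\xi\xi^T\rangle=V-V\zeta\zeta^TV.
$$

Set $H=\Pi_1^TD\Pi_2$, $Q_1=\Sigma^{-1}-\Xi_{k+1}$, and $Q_2=\Sigma^{-1}-\Xi_{k+2}$. Define

$$
Z_c=\xi^TQ_1HQ_2\,\xi-\operatorname{tr}(Q_1H).
$$

The four objects $\xi,H,Q_1,Q_2$ depend on disjoint parts of the network, and $\langle Q_1\rangle=\langle Q_2\rangle=Q$. Therefore

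$$
\langle Z_c\rangle=-\zeta^T\langle H\rangle\zeta=-\eta_1^TV_{12}\eta_2,
$$

as Eq. (B3) requires.

### 5. Size of $Z_c$

Condition on $H$, $Q_1$, and $Q_2$. By Eq. (3), the conditional variance of $Z_c$ is at most $C\|Q_1HQ_2\|_F^2$. Applying Eq. (B5) to columns and then to rows bounds its expectation by $C\,\mathbb E\|D\|_F^2$.

The conditional mean of $Z_c$ is $-\operatorname{tr}(\Sigma Q_1H\,\Xi_{k+2})$. Summing the $2d$ diagonal node blocks of a matrix increases its squared Frobenius norm by a factor of at most $2d$. By Eq. (B5), the conditional mean thus has second moment at most $C(d/n)\,\mathbb E\|D\|_F^2$. Hence

$$
\mathbb EZ_c^2\le C\,\mathbb E\|D\|_F^2.
$$

Consider the term with index $s<k$ in Eq. (B7). Each of its $N^2$ entries is a sum of $N^{2s}$ terms. Each of these is a product of one entry from each of $\Xi_1,\dots,\Xi_s$ and the $(1,2)$ entry of a word of length $s+1\le k$. By Eq. (B1), these terms of $D$ have expected squared Frobenius norm at most $CN^{4k}\gamma^{2L}$.

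For the last term of Eq. (B7), follow each of its $N$ rows through the independent factors. Equations (B5) and (B6) bound its expected squared Frobenius norm by $CN(N/n)^k$. Uniformly in $c$, we conclude that

$$
\mathbb EZ_c^2\le C\left(\frac{N^{k+1}}{n^k}+N^{4k}\gamma^{2L}\right)\longrightarrow0.
$$

Equations (B2) and (B4) give $\liminf\mathcal E(n,N)\ge\rho_0$. Letting $\rho_0\uparrow\mathcal R_k$ proves Theorem 3(b). ∎

## Appendix C: No polynomial in lagged covariances is exact

We suppose that $\mathcal R_k=0$ and derive a contradiction.

### 1. Reduction to a finite algebraic identity

Treat $X$ and $Y$ as noncommuting variables, and consider a monomial of degree $d\ge1$. Build a path on the nodes $0,\dots,d$ by setting $A_{s-1,s}=t/2$ if the $s$th letter is $X$, and $A_{s,s-1}=t/2$ if it is $Y$. For $|t|\le1$, this is a weighted network with $A^{d+1}=0$.

For $P\in\mathcal P_k$, the entry $(A-P)_{0d}$ is a polynomial in $t$ of degree at most $2kd$. Its coefficient of $t^d$ is $(b/2)^d$ times the coefficient of the chosen monomial in $A-P$. Polynomials of bounded degree that converge uniformly to zero on $[-1,1]$ also converge coefficientwise. The network $A=0$ controls the constant term. Thus $\mathcal R_k=0$ implies that $X$ is a coefficientwise limit of elements of $\mathcal P_k$.

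Impose the relations $X^h=Y^h=0$, where $h=2^{k-1}+2$. Each $S^{(\ell)}$ then lies in

$$
\mathcal H=\operatorname{span}\{X^qY^p:0\le q,p<h\}.
$$

The image of $\mathcal P_k$ is finite-dimensional and hence closed, so it contains $X$. We work in this quotient algebra from now on.

### 2. A family of subspaces

Put $K=a+X$ and $\bar K=a+Y$. Let $\mathcal W_m$ consist of the $\omega\in\mathcal H$ for which

$$
K^m(\omega-K\omega\bar K)\bar K^m \tag{C1}
$$

has no term $X^qY^p$ with both $q>m$ and $p>m$. By Section III A, all $S^{(\ell)}$ lie in $\mathcal W_0$. We need two properties.

**(i)** If $\omega\in\mathcal W_m$ and $K^sf(X)$ has degree at most $s$, then $f\omega\in\mathcal W_{m+s}$. Likewise, $\omega g\in\mathcal W_{m+s}$ if $g(Y)\bar K^s$ has degree at most $s$.

To see the first claim, multiply Eq. (C1) by $K^sf$ on the left and by $\bar K^s$ on the right. Neither exponent increases by more than $s$. The second claim is symmetric. Taking $f=1$ also shows that the spaces $\mathcal W_m$ increase with $m$.

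**(ii)** If $f(X)+g(Y)\in\mathcal W_m$ and $m+1<h$, then $K^{m+1}f$ and $g\bar K^{m+1}$ have degree at most $m+1$.

Indeed, for $q>m+1$, the coefficient of $X^qY^{m+1}$ in Eq. (C1) is minus the coefficient of $X^q$ in $K^{m+1}f$. It must vanish. The argument for $g$ is symmetric.

### 3. Shortening the products

Let $\mathcal V_{s,m}$ be the span of 1 and all products of at most $s$ elements of $\mathcal W_m$. We know that $X\in\mathcal V_{k,0}$. We claim that, for $s\ge2$ and $m+1<h$,

$$
X\in\mathcal V_{s,m}\quad\Longrightarrow\quad X\in\mathcal V_{s-1,\,2m+1}. \tag{C2}
$$

Call an occurrence of $YX$ in a monomial a *turn*. A product of $s$ monomials from $\mathcal H$ has at most $s-1$ turns. It has exactly $s-1$ if and only if every junction between factors is a turn. In that case, the product is nonzero and determines its factors.

Define linear maps $\tau_1,\dots,\tau_s$ on $\mathcal W_m$ as follows. The map $\tau_1$ deletes the terms with $p=0$, the map $\tau_s$ deletes those with $q=0$, and the other maps delete both kinds. The part of $\omega_1\cdots\omega_s$ with $s-1$ turns is then an injective linear image of $\tau_1\omega_1\otimes\cdots\otimes\tau_s\omega_s$.

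In a representation of $X$ in $\mathcal V_{s,m}$, collect the products of length $s$ into a tensor in $\mathcal W_m^{\otimes s}$. Neither $X$ nor a shorter product has a term with $s-1$ turns. This tensor therefore lies in the kernel of $\tau_1\otimes\cdots\otimes\tau_s$. It is consequently a sum of elementary tensors, each of which has some factor in $\ker\tau_r$ at position $r$.

Such a factor has the form $f(X)+g(Y)$. We can take $g=0$ in the first position and $f=0$ in the last. By (ii) and (i), absorbing $f$ into the next factor, or $g$ into the previous one, produces an element of $\mathcal W_{2m+1}$. Every product becomes shorter, which proves Eq. (C2).

After $k-1$ applications, we obtain $X-c\in\mathcal W_m$ for a constant $c$ and $m=2^{k-1}-1$. By (ii), $K^{m+1}(X-c)$ has degree at most $m+1$. But it contains the term $X^{m+2}$, which is nonzero because $m+2<h$. This contradiction shows that $\mathcal R_k>0$ and completes the proof of Theorem 3. ∎
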